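\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oV}{\overline{V}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

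\title{Strong Nash Equilibria for Relative Arbitrage\\ among $N$ Investors Who Move the Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of Ichiba and Yang, each of $N$ investors seeks the least capital with which she reaches, almost surely, a multiple of a benchmark made of the market and her peers. Their average holdings enter the drift and the volatility of the stocks. We solve the game when every deviation changes these coefficients. We assume that capitalizations do not explode and that the coefficients are bounded, Lipschitz and nondegenerate, locally in the capitalizations and uniformly in the holdings. A Nash equilibrium then exists exactly when $(1-\delta)\overline{e^c}<1$, where $\delta$ is the weight of the market in the benchmark and $\overline{e^c}$ is the average multiple. The horizon and the size of the impact are arbitrary. The equilibrium comes from the smallest nonnegative solution of a quasilinear Cauchy problem, and it is strong: no coalition can lower its total capital. All strong equilibria have the same capitalizations, trading volume and terminal wealths. For bounded volatility, and for a class of power-law volatilities in which relative arbitrage exists, all Nash equilibria have the same wealth processes. An example shows that this last statement fails in general.
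\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic Portfolio Theory \cite{spt} describes markets in which an index can be beaten with probability one. Fernholz and Karatzas \cite{opta} identified the least capital needed for this with the smallest nonnegative solution of a linear Cauchy problem, and Ruf \cite{ruf} treated general claims. Their investor is too small to affect prices. Hedging by one large investor, whose position enters the coefficients, leads to quasilinear equations, as in Cvitani\'c and Ma \cite{cm}, and is a stochastic target problem in the sense of Soner and Touzi \cite{st}. Itkin \cite{itkin} obtains relative arbitrage for one investor in a different model, with impact caused by order flow. B\"auerle and G\"oll \cite{bg} find Nash equilibria for several utility maximizers whose average position affects the drift.

Ichiba and Yang \cite{iy} introduced a relative arbitrage game in which the average holdings $\cY$ of $N$ investors affect both drift and volatility. Investor $\ell$ has to finish with at least $e^{c_\ell}$ times the benchmark $\delta X+(1-\delta)\oV$, where $X$ is the total capitalization and $\oV$ the average wealth. Put
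\[
q:=(1-\delta)\,\overline{e^c},\qquad \overline{e^c}:=\frac1N\sum_{\ell=1}^N e^{c_\ell}.
\]
They observe that $q<1$ is necessary. Their main result \cite[Theorem 4.2]{iy} gives a unique equilibrium when $q<\delta/(1+\delta)$ and the deflated market depends on the value function with a small Lipschitz constant. It also assumes a drift of gradient form and a smooth value function. Best responses are computed there from a linear equation whose coefficients are frozen at the current strategy profile, so a deviating investor takes prices as given. This suits the mean field limit \cite{yi}. For finite $N$, however, a deviation changes the volatility, hence the wealth of the other investors, and hence the benchmark itself.

Our first question is therefore: {\it does an equilibrium exist when investors take all these effects into account?} Theorem~\ref{thm:exist} shows that it does whenever $q<1$. The only hypothesis is Assumption~\ref{a:main}, which asks for non-explosion and for bounds that are local in the capitalizations and uniform in the holdings. Neither the horizon nor the impact has to be small, and the regularity of the value function is proved. The equilibrium is strong, in the sense that no group of investors can reduce its total capital by any joint deviation.

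Our second question is: {\it in what sense is the equilibrium unique?} Under Assumption~\ref{a:main}, all strong equilibria share their capitalizations, trading volume, average wealth and individual terminal wealths (Theorem~\ref{thm:strong}). Unilateral deviations alone do not give this conclusion (Proposition~\ref{prop:two}). They do when the volatility is bounded or has one of the power-law forms in Assumption~\ref{a:uniq}. In those markets, for every $q<1$, all Nash equilibria and all price-taking equilibria have the same wealth processes and portfolios (Theorem~\ref{thm:unique}). Our hypotheses and those of \cite{iy} are not nested: we allow singular growth in the capitalizations, but require boundedness in the holdings.

The main difficulty is that a deviating coalition faces a target problem whose payoff depends on the wealth $Z$ of the outsiders, which the coalition can manipulate. We avoid solving this problem. Instead we compare the average wealth with the minimum of $Z$ and a Dirichlet approximation $w_m$ of the value function. Such a minimum normally carries a local time of the wrong sign. We construct one feedback rule for which this local time vanishes for every $m$ and every deviation.

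\medskip
\textbf{Organization of this Paper.} Section~\ref{sec:market} sets up the market. Section~\ref{sec:opt} contains a comparison lemma and the quasilinear Cauchy problem. Section~\ref{sec:game} defines the game and proves the existence and uniqueness results, and Section~\ref{sec:future} lists what remains open. The analytic proofs are in Appendices~\ref{app:pde} and~\ref{app:power}.

\section{The Market Model}\label{sec:market}

We write $\R^n_+=(0,\infty)^n$, and for $x\in\R^n_+$ we put $|x|_1=\sum_i x_i$ and $\underline x=\min_i x_i$. The operations $x\circ p$, $y/x$ and $\log x$ act componentwise, and a prime denotes the transpose. The vector of market weights is $\mu=x/|x|_1$. Constants $C$ may change from line to line.

\subsection{Capitalizations, wealth and feedback rules}

Fix $T>0$. There are $n$ stocks with capitalizations $\cX=(X_1,\dots,X_n)'$, a money market with zero interest, and $N$ investors with wealths $\mathbf V=(V^1,\dots,V^N)$ and portfolios $\pi^\ell\in\R^n$. They satisfy
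\begin{align}
dX_i&=X_i\,dR_i, & dR&=\beta(\cX,\cY)\,dt+\sigma(\cX,\cY)\,dW,\label{eq:X}\\
dV^\ell&=V^\ell(\pi^\ell)'dR, & \cY&=\frac1N\sum_{\ell=1}^N V^\ell\pi^\ell,\label{eq:V}
\end{align}
where $W$ is an $n$-dimensional Brownian motion. As in \cite{iy}, we call $\cY$ the trading volume. We put $X=|\cX|_1$ and $\oV=\frac1N\sum_\ell V^\ell$, so that $d\oV=\cY'dR$. With $\alpha=\sigma\sigma'$, define
\[
\cA^y f(x):=\frac12\sum_{i,j}x_ix_j\,\alpha_{ij}(x,y)\,D_{ij}f(x).
\]

\begin{asmp}\label{a:main}
\begin{enumerate}[label=(\alph*)]
\item For each compact $\cK\subset\R^n_+$, the functions $\beta,\sigma,\sigma^{-1}$ are bounded, and $\beta,\sigma$ are Lipschitz, on $\cK\times\R^n$.
\item There are a constant $C$ and a $C^2$ function $\Psi:\R^n_+\to[1,\infty)$ with compact sublevel sets such that $\cA^y\Psi+(x\circ D\Psi)'\beta(x,y)\le C\Psi$ for all $x,y$.
\end{enumerate}
\end{asmp}

Part (b) keeps the capitalizations positive and finite. It places no restriction on the volatility: for any $\sigma$ as in (a), it holds with
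\begin{equation}\label{eq:drift}
\beta_i=\tfrac12\alpha_{ii}-\operatorname{tr}(\alpha)\log x_i,\qquad \Psi=1+|\log x|^2 .
\end{equation}
Assumption~\ref{a:main} is in force throughout the paper.

\begin{definition}[Plays and rules]\label{def:play}
\begin{enumerate}[label=(\arabic*)]
\item A \emph{play} on $[t_0,T]$ is a weak solution of \eqref{eq:X}--\eqref{eq:V}. It consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, positive continuous adapted processes $\cX$ and $\mathbf V$, and progressively measurable $\pi^\ell$ with $\int_{t_0}^T|\pi^\ell|^2dt<\infty$ a.s.
\item A \emph{rule} is a continuous map $\phi:[0,T]\times\R^n_+\times\R^N_+\to\R^n$ that is bounded on $[0,T]\times\cK\times\R^N_+$ for each compact $\cK$. Investor $\ell$ \emph{follows} $\phi$ if $\pi^\ell(t)=\phi(t,\cX(t),\mathbf V(t))$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:plays}
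Any profile of rules generates a play from any initial state. Indeed, the equations for $(\log\cX,\log\mathbf V)$ have continuous coefficients, so they have a weak solution up to explosion. Assumption~\ref{a:main}(b) confines each path of $\cX$ to a compact set, and then $\log\mathbf V$ has bounded coefficients along that path.
\end{remark}

Every play has the deflator $L=\mathcal E\big(-\int(\sigma^{-1}\beta)'dW\big)$, and $LX_i$ and $LV^\ell$ are local martingales. We write $\tau=T-t$ for the time to maturity, and a function $f(\tau,x)$ that appears in a stochastic expression is evaluated at $(T-t,\cX(t))$. It\^o's formula then reads
\begin{equation}\label{eq:ito}
df=(x\circ Df)'dR+(\cA^{\cY}f-\partial_\tau f)\,dt .
\end{equation}

\section{Optimization of relative arbitrage under price impact}\label{sec:opt}

\subsection{The benchmark}

Fix $\delta\in(0,1]$ and $c_1,\dots,c_N\in\R$. The benchmark is $\cV=\delta X+(1-\delta)\oV$, and we say that investor $\ell$ \emph{succeeds} in a play if
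\begin{equation}\label{eq:success}
V^\ell(T)\ge e^{c_\ell}\,\cV(T)\quad\text{a.s.}
\end{equation}
If all succeed, averaging gives $(1-q)\oV(T)\ge\delta\,\overline{e^c}X(T)>0$. Hence $q<1$, as noted in \cite[Proposition 3.3]{iy}. For $q<1$ we put
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\delta}{1-q},\qquad \lambda:=\kappa\,\overline{e^c},\qquad\text{so that}\qquad \delta+(1-\delta)\lambda=\kappa .
\end{equation}
Equality holds in \eqref{eq:success} for all $\ell$ exactly when $V^\ell(T)=\kappa e^{c_\ell}X(T)$ for all $\ell$.

\subsection{A comparison lemma}

An investor can gain drift through her impact only by taking a position, and the position exposes her to risk. The next lemma expresses this by the usual linearization and change of measure; compare \cite{cm}. We also use Le Gall's form of the Yamada--Watanabe criterion \cite[Lemma IX.3.3]{ry}: for a continuous semimartingale $M$,
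\begin{equation}\label{eq:legall}
\int \mathbf 1_{\{0<M\le1\}}\frac{d\langle M\rangle}{M}<\infty\ \text{ a.s.}\quad\Longrightarrow\quad\text{the local time of $M$ at $0$ vanishes.}
\end{equation}

\begin{lemma}\label{lem:comp}
Let $M$ be a continuous adapted process in a play on $[t_0,T]$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $M(T)\ge0$, and let $\cT=\inf\{t\ge t_0:M(t)\ge0\}$. Suppose that on $[t_0,\cT)$, for a constant $C$,
\[
dM=\eta'dR+r\,dt,\qquad r\le C|\eta|,\qquad M\ge -CX,\qquad |\beta|+|\sigma|+|\sigma^{-1}|\le C.
\]
Then $M(t_0)\ge0$ a.s.
\item Suppose that $M(t_0)=0$, that $dM=\eta'dR+r\,dt$ with $|r|\le C|\eta|$, and that either $M\ge0$ or $|\eta|^2\le C|M|$. Here $C$ may be a locally bounded process. Then $M\equiv0$, and $\eta=0$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise we may condition on an event of $\cF_{t_0}$ on which $M(t_0)<0$ and $X(t_0)$ is bounded. With the convention $0/0=0$, the kernel $\sigma^{-1}(\beta+r^+\eta/|\eta|^2)\mathbf 1_{\{t<\cT\}}$ is bounded. Girsanov's theorem gives an equivalent measure $\Q$ under which, up to $\cT$,
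\[
dR=\sigma\,dW^{\Q}-r^+\eta|\eta|^{-2}dt,\qquad dM=\eta'\sigma\,dW^{\Q}-r^-dt .
\]
The coefficients of $R$ are bounded, so $\sup_{t\le\cT}X(t)$ is $\Q$-integrable. By Fatou's lemma, $M$ stopped at $\cT$ is a $\Q$-supermartingale. This contradicts $M(t_0)<0\le M(\cT)$.

(ii) After localization, the same change of measure with $r$ in place of $r^+$ makes $M$ a local martingale. If $M\ge0$, it vanishes. If $|\eta|^2\le C|M|$, then \eqref{eq:legall} for $\pm M$ and Tanaka's formula show that $M^+$ and $M^-$ are local martingales, so both vanish. Finally, $\langle M\rangle=0$ gives $\sigma'\eta=0$.
\end{proof}

\subsection{PDE characterization of the optimal capital}

Suppose that $V^\ell=\kappa e^{c_\ell}w$ for a function $w(\tau,x)$. By \eqref{eq:ito}, the trading volume is then $\lambda\,x\circ Dw$, and $w$ should solve
\begin{equation}\label{eq:pde}
\partial_\tau w=\cA^{\lambda x\circ Dw}\,w
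\end{equation}
with $w(0,x)=|x|_1$. The function $|x|_1$ is always a solution. As in the linear case \cite{opta}, the relevant solution is the smallest one. Let $\cO_m=\{x:|\log x|<m\}$.

\begin{thm}\label{thm:pde}
For each $\lambda>0$, equation \eqref{eq:pde} has a solution $w\in C^{1,2}(\R\times\R^n_+)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $w=|x|_1$ for $\tau\le0$. Moreover $0<w\le|x|_1$ and $\partial_\tau w\le0$ everywhere.
\item Let $v\ge0$ be continuous for $\tau\ge0$ and of class $C^{1,2}$ for $\tau>0$, with $\partial_\tau v\ge\cA^{\lambda x\circ Dv}v$ and $v(0,x)\ge|x|_1$. Then $w\le v$.
\item For $\tau\ge0$, $w=:w_\infty$ is the locally uniform limit of continuous functions $0\le w_1\le w_2\le\cdots$. Each $w_m$ vanishes for $x\notin\cO_m$ and is a $C^{1,2}$ solution of \eqref{eq:pde} on $[0,\infty)\times\cO_m$. If $\cK\subset\cO_{m_0}$ is compact, then on $[0,T]\times\cK$ the derivatives $\partial_\tau w_m$, $Dw_m$, $D^2w_m$ are bounded and $Dw_m$ is $\frac12$-H\"older in $\tau$, uniformly in $m_0\le m\le\infty$.
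\end{enumerate}
\end{thm}

Appendix~\ref{app:pde} contains the proof. Note that $w$ does not depend on the drift $\beta$.

\section{The $N$ player game}\label{sec:game}

\subsection{Nash and strong Nash equilibrium}

Let $S\subset\{1,\dots,N\}$ be a nonempty coalition, and let rules be given for the outsiders $k\notin S$. Define
\[
J^S\big(t,x,(v^k)_{k\notin S}\big):=\inf\sum_{\ell\in S}V^\ell(t).
\]
The infimum is over all plays on $[t,T]$ with deterministic initial values such that $\cX(t)=x$, each outsider starts from $v^k$ and follows her rule, and all members of $S$ succeed. The members may use arbitrary portfolios. The market, the outsiders' wealth and the benchmark respond through \eqref{eq:X}--\eqref{eq:V}.

\begin{definition}[Equilibrium]\label{def:nash}
Consider a play on $[0,T]$ with deterministic initial values and $\cX(0)=x$.
\begin{enumerate}[label=(\arabic*)]
\item Together with a profile of rules, the play is a \emph{Nash equilibrium} if every investor follows her rule and succeeds, and if for every singleton $S$ and every $t\in[0,T)$,
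\begin{equation}\label{eq:nash}
\sum_{\ell\in S}V^\ell(t)\le J^S\big(t,\cX(t),(V^k(t))_{k\notin S}\big)\quad\text{a.s.}
\end{equation}
It is a \emph{strong} Nash equilibrium if \eqref{eq:nash} holds for every nonempty $S$.
\item The play is a \emph{price-taking equilibrium} if $L(t)V^\ell(t)=e^{c_\ell}\,\E[L(T)\cV(T)\mid\cF_t]$ for all $\ell$ and $t$.
\end{enumerate}
\end{definition}

The cost used in \cite{iy} is the ratio $u^\ell=V^\ell/\cV$. For given wealth of the outsiders, $\sum_{\ell\in S}u^\ell$ is an increasing function of $\sum_{\ell\in S}V^\ell$, so the two costs lead to the same equilibria. Optimality is required at every starting time, as in \cite[Theorem 4.2]{iy}. Part (2) is the fixed point identity behind that theorem. Our notion of strong equilibrium is that of Aumann \cite{aumann} with transferable capital.

\subsection{Construction of the equilibrium strategies}

Suppose that $q<1$, and let $w$, $w_m$ be given by Theorem~\ref{thm:pde} with $\lambda$ as in \eqref{eq:kappa}. An investor whose normalized wealth equals $w$ will hedge $w$. A deviation by others may push her wealth down to some $w_m$, and then she will hedge $w_m$. Because the $w_m$ are ordered, these prescriptions fit together into one regular function.

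\begin{lemma}\label{lem:rule}
There is a locally $\frac12$-H\"older function $\phi^\star:[0,T]\times\R^n_+\times\R\to\R^n$, bounded on $[0,T]\times\cK\times\R$ for each compact $\cK$, such that for $m=1,2,\dots,\infty$,
\begin{equation}\label{eq:rule}
z\,\phi^\star(t,x,z)=x\circ Dw_m(T-t,x)\quad\text{on}\quad\Gamma_m:=\{(t,x,z):z=w_m(T-t,x)\ge1/m\}.
\end{equation}
\end{lemma}

\begin{proof}
For finite $m$, the set $\Gamma_m$ is compact and lies over $\cO_m$. Since $w_m\to w$ locally uniformly, $\Gamma=\bigcup_{m\le\infty}\Gamma_m$ is relatively closed. Also $z>0$ on $\Gamma$.

Fix $(t_0,x_0,z_0)\in\Gamma$, and let $m_0$ be the first index with $x_0\in\cO_{m_0}$. A small neighborhood of this point misses $\Gamma_m$ for $m<m_0$, and the bounds of Theorem~\ref{thm:pde}(iii) hold on a ball around $x_0$. For $m_0\le m\le j\le\infty$, the function $h=w_j-w_m$ is nonnegative, and $h$ and $D^2h$ are uniformly bounded on that ball. Taylor's formula gives $0\le h-s|Dh|+Cs^2$ on a smaller ball, for all $s$ up to a fixed size. Taking $s$ proportional to $\sqrt h$ yields Glaeser's inequality $|Dh|\le C\sqrt h$.

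Now let $p=(t,x,z)\in\Gamma_m$ and $\tilde p=(\tilde t,\tilde x,\tilde z)\in\Gamma_j$ be near $(t_0,x_0,z_0)$. As $w_j$ is Lipschitz there, $h(T-t,x)\le C|p-\tilde p|$. Therefore
\[
|Dw_m(T-t,x)-Dw_j(T-\tilde t,\tilde x)|\le C|p-\tilde p|^{1/2},
\]
with $C$ independent of $m$ and $j$. So \eqref{eq:rule} defines a single-valued, locally $\frac12$-H\"older function on $\Gamma$. Extend it locally by McShane's formula and patch the extensions with a partition of unity. Finally, multiply by a smooth compactly supported function of $z/|x|_1$ that equals $1$ on $[0,1]$.
\end{proof}

The rule of investor $\ell$ uses only time, the capitalizations and her own wealth:
\begin{equation}\label{eq:rules}
\phi^{\ell\star}(t,x,\mathbf v):=\phi^\star\big(t,x,\,v^\ell/(\kappa e^{c_\ell})\big).
\end{equation}
The following bound is the central step of the paper.

\begin{prop}\label{prop:lower}
Let $q<1$, and let $S$ be a nonempty coalition. Consider a play on $[t_0,T]$ in which all members of $S$ succeed, and in which each $k\notin S$ starts from $\kappa e^{c_k}w(T-t_0,\cX(t_0))$ and follows $\phi^{k\star}$. Then
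\[
\sum_{\ell\in S}V^\ell(t_0)\ge\sum_{\ell\in S}\kappa e^{c_\ell}\,w(T-t_0,\cX(t_0))\quad\text{a.s.}
\]
\end{prop}

\begin{proof}
\begin{enumerate}[leftmargin=*]
\item \emph{The outsiders move together.} For $k\notin S$, the process $Z^k=V^k/(\kappa e^{c_k})$ solves $dZ=Z\phi^\star(t,\cX,Z)'dR$, and all the $Z^k$ have the same initial value. Since $\phi^\star$ is locally $\frac12$-H\"older, Lemma~\ref{lem:comp}(ii) applies to their differences, with $r=0$. So they all equal one process $Z$. If there are no outsiders, put $Z\equiv\infty$.

\item \emph{The terminal inequality.} Let $H=X(T)\wedge Z(T)$ and $a=\sum_{\ell\in S}e^{c_\ell}$. Summing \eqref{eq:success} over $S$ and adding the wealth of the outsiders gives
\[
N\oV(T)\ge a\big(\delta H+(1-\delta)\oV(T)\big)+\kappa\,(N\overline{e^c}-a)H .
\]
By \eqref{eq:kappa}, this is an equality when $\oV(T)$ is replaced by $\lambda H$. Since $(1-\delta)a\le Nq<N$, we obtain
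\begin{equation}\label{eq:terminal}
\oV(T)\ge\lambda\,\big(X(T)\wedge Z(T)\big).
\end{equation}

\item \emph{The comparison process.} Fix $m<\infty$, let $P(t)=w_m(T-t,\cX(t))$, and put
\[
M:=\oV-\lambda\big(P\wedge Z-1/m\big).
\]
Since $P\le X$, we have $M\ge-\lambda X$, and \eqref{eq:terminal} gives $M(T)\ge0$. Let $\cT$ be as in Lemma~\ref{lem:comp}(i). Before $\cT$, positivity of $\oV$ forces $P>1/m$. Thus $(t,\cX,P)\in\Gamma_m$, and $\cX$ stays in a fixed compact subset of $\cO_m$.

If $Z$ is finite, then by \eqref{eq:ito} and \eqref{eq:rule} the integrand of $Z-P$ against $dR$ before $\cT$ is
\[
Z\phi^\star(t,\cX,Z)-P\phi^\star(t,\cX,P).
\]
Its squared norm is at most $C|Z-P|$ when $|Z-P|\le1$. By \eqref{eq:legall}, the process $Z-P$ stopped at $\cT$ has no local time at $0$. In all cases, therefore,
\[
d(P\wedge Z)=\mathbf 1_{\{Z\le P\}}dZ+\mathbf 1_{\{Z>P\}}dP\quad\text{on }[t_0,\cT).
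\]

\item \emph{Conclusion.} It follows that $dM=\eta'dR+r\,dt$ on $[t_0,\cT)$. On $\{Z\le P\}$ we have $r=0$. On $\{Z>P\}$, equation \eqref{eq:pde} gives
\[
\eta=\cY-\lambda\,x\circ Dw_m,\qquad r=\lambda\big(\cA^{\lambda x\circ Dw_m}-\cA^{\cY}\big)w_m ,
\]
so $|r|\le C|\eta|$ by Assumption~\ref{a:main}(a). Lemma~\ref{lem:comp}(i) yields $M(t_0)\ge0$. Since $Z(t_0)\ge P(t_0)$, this means $\oV(t_0)\ge\lambda(P(t_0)-1/m)$. Let $m\to\infty$, multiply by $N$, and subtract the capital of the outsiders.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}[Existence of strong Nash equilibrium]\label{thm:exist}
Let Assumption~\ref{a:main} hold, and let $T>0$ and $x\in\R^n_+$. A Nash equilibrium exists if and only if $q<1$. In that case, the capitals $\kappa e^{c_\ell}w(T,x)$ and the rules \eqref{eq:rules} generate exactly one play on any filtered space carrying $W$. This play is adapted to $W$, satisfies
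\begin{equation}\label{eq:star}
V^\ell(t)=\kappa e^{c_\ell}w(T-t,\cX(t)),\qquad \pi^\ell(t)=\cX(t)\circ D\log w(T-t,\cX(t)),
\end{equation}
and is a strong Nash equilibrium. The optimal arbitrage quantity of investor $\ell$ is
\begin{equation}\label{eq:u}
u^\ell=\frac{V^\ell}{\cV}=\frac{e^{c_\ell}\,w}{(1-q)|x|_1+q\,w}.
\end{equation}
\end{thm}

\begin{proof}
Necessity was noted after \eqref{eq:success}. Let $q<1$. With $\cY=\lambda\,x\circ Dw$, equation \eqref{eq:X} has coefficients that are locally Lipschitz in $x$, uniformly in $t$. By Assumption~\ref{a:main}(b) it has a unique strong solution on $[0,T]$. By \eqref{eq:ito} and \eqref{eq:pde}, $dw=(x\circ Dw)'dR$. So \eqref{eq:star} defines a play, and by \eqref{eq:rule} with $m=\infty$ all investors follow their rules. They succeed because $V^\ell(T)=\kappa e^{c_\ell}X(T)$. Proposition~\ref{prop:lower} gives \eqref{eq:nash} for all $S$ and $t$, and \eqref{eq:u} follows from \eqref{eq:kappa}.

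Now take any play with these capitals and rules. As in Step 1 above, $V^\ell=\kappa e^{c_\ell}Z$ for one process $Z$. The process $M=Z-w$ starts at zero and satisfies $dM=\eta'dR+r\,dt$, where
\[
\eta=Z\phi^\star(t,\cX,Z)-w\phi^\star(t,\cX,w)=\cY/\lambda-x\circ Dw,\qquad r=\big(\cA^{\lambda x\circ Dw}-\cA^{\cY}\big)w .
\]
Locally, $|\eta|^2\le C|M|$ and $|r|\le C|\eta|$. Lemma~\ref{lem:comp}(ii) gives $Z=w$, so the play is the one just constructed.
\end{proof}

We call \eqref{eq:star} the \emph{minimal play}.

\subsection{Uniqueness of the equilibrium}

Rules can always be altered at states that matter to nobody, so uniqueness concerns the resulting processes, as in \cite[Definition 4.2]{iy}. We compare a given play with the minimal play driven by the same Brownian motion. Equalities of portfolios and trading volumes are meant $dt\otimes d\mathbb P$-almost everywhere.

\begin{thm}[Uniqueness for strong equilibria]\label{thm:strong}
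Let Assumption~\ref{a:main} hold and $q<1$. Consider a play on $[0,T]$ with $\cX(0)=x$ in which all investors succeed and $\oV(0)\le\lambda w(T,x)$. Every strong Nash equilibrium is such a play. Then $\cX$, $\cY$, $\oV$ and $V^1(T),\dots,V^N(T)$ are those of the minimal play. If $Lw$ is a martingale in the minimal play, then so are the whole processes $V^\ell$ and $\pi^\ell$ those of the minimal play.
\end{thm}

\begin{proof}
The coalition of all investors can choose the minimal play, so a strong equilibrium has $\oV(0)\le\lambda w(T,x)$.

Apply Proposition~\ref{prop:lower} to this coalition at every starting time. By continuity, $M=\oV-\lambda w$ is nonnegative, and $M(0)=0$. Its coefficients are $\eta=\cY-\lambda\,x\circ Dw$ and $r=\lambda(\cA^{\lambda x\circ Dw}-\cA^{\cY})w$. Lemma~\ref{lem:comp}(ii) gives $\oV=\lambda w$ and $\cY=\lambda\,x\circ Dw$, and pathwise uniqueness identifies $\cX$. Hence $\cV(T)=\kappa X(T)$. The inequalities $V^\ell(T)\ge\kappa e^{c_\ell}X(T)$ average to an equality, so each of them is an equality.

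The martingale property of $Lw$ is the identity $\E[L(T)X(T)]=w(T,x)$, which does not depend on the filtration. If it holds, the supermartingales $LV^\ell$ average to a martingale, so each is a martingale. Thus $V^\ell=\kappa e^{c_\ell}w$. This determines $\pi^\ell$, because $\sigma$ is invertible.
\end{proof}

We next give conditions under which unilateral deviations suffice.

\begin{asmp}\label{a:uniq}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The volatility $\sigma$ is bounded.
\item We have $n\ge2$, $\beta(sx,sy)=\beta(x,y)$ for $s>0$, and
\[
\alpha_{ij}(x,y)=(\mu_i\mu_j)^{-\gamma/2}\,G_{ij}(\mu,\,y/x),
\]
where $\gamma>0$ and $G$ is bounded, Lipschitz and uniformly positive definite. In addition, either $\gamma\le1$, or $n=2$, or $G(\mu,\vartheta+h\mathbf 1)$ is a scalar multiple of $G(\mu,\vartheta)$ for all $\mu$, $\vartheta$ and $h\in\R$.
\end{enumerate}
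\end{asmp}

The volatility is bounded when $x_i\sigma_{ik}$ is globally Lipschitz, as in \cite[Assumption 1]{iy}, and vanishes on $\{x_i=0\}$.

\begin{example}
Let $0<\gamma\le1$, $\sigma=\operatorname{diag}\big(g_i(y_i/x_i)\mu_i^{-\gamma/2}\big)$ and $\beta_i=\alpha_{ii}$, where the $g_i$ are Lipschitz and lie between two positive constants. Then Assumption~\ref{a:uniq}(b) holds, and Assumption~\ref{a:main} holds with $\Psi=1+|x|_1+\sum_i1/x_i$. For $\gamma=1$ this is a volatility-stabilized market \cite{vsm} in which each volatility responds to the fraction of the stock that the investors own.
\end{example}

Call a positive $U\in C^{1,2}([0,\infty)\times\R^n_+)$ a \emph{barrier} if $U(0,x)=|x|_1$ and $\partial_\tau U\ge\cA^yU$ for all $y$. The function $|x|_1$ is a barrier, and $w$ lies below every barrier by Theorem~\ref{thm:pde}(ii). The next lemma is proved in Appendix~\ref{app:power}.

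\begin{lemma}\label{lem:power}
Let Assumptions~\ref{a:main} and~\ref{a:uniq}(b) hold, and let $q<1$.
\begin{enumerate}[label=(\roman*)]
\item There are a constant $C_0$ and barriers $U_1,\dots,U_n$ with $U_i\le C_0\tau^{-1/\gamma}x_i$ for $0<\tau\le T$.
\item The function $w$ is homogeneous of degree one in $x$, and $w<|x|_1$ for $\tau>0$.
\item For each $\Lambda$ there is $K$ such that, wherever $w(\tau,x)\le\Lambda\underline x$, and for all $h\ge0$,
\[
\big|\cA^{\lambda x\circ Dw+\lambda hx}\,w-\partial_\tau w\big|\le Kh\,\big(|x|_1+|\partial_\tau w|\big).
\]
\item The process $Lw$ is a martingale in the minimal play.
\end{enumerate}
\end{lemma}

We also need a test function. For $b\in(0,1]$ and $\eps,K>0$, put
\begin{equation}\label{eq:test}
f(\tau,x)=|x|_1\Big(b-\eps\sqrt{1+|\log x|^2}-\eps K\tau\Big),\qquad 0\le\tau\le T.
\end{equation}
The set $\{f\ge0\}$ is compact. Differentiation gives $\big|x\circ Df-f\mu\big|\le\eps|x|_1$ and $|x_ix_jD_{ij}f|\le C\eps|x|_1$, with $C$ independent of $\eps$ and $K$. Hence for each $B$ there is $K$, independent of $\eps$, such that
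\begin{equation}\label{eq:sub}
\partial_\tau f\le\cA^yf\quad\text{whenever }|\sigma(x,y)|\le B .
\end{equation}

\begin{thm}[Uniqueness of Nash equilibrium]\label{thm:unique}
Let Assumptions~\ref{a:main} and~\ref{a:uniq} hold, and let $q<1$, $T>0$ and $x\in\R^n_+$. Then every Nash equilibrium has the capitalizations, wealth processes and portfolios of the minimal play. The minimal play is also the only price-taking equilibrium. In case (a), $u^\ell\equiv e^{c_\ell}$. In case (b), $u^\ell<e^{c_\ell}$ for all $\tau>0$, so there is relative arbitrage on every horizon.
\end{thm}

\begin{proof}
We show that $Lw$ is a martingale in the minimal play, which makes that play a price-taking equilibrium. We also show that every equilibrium of either kind has $\oV(0)\le\lambda w(T,x)$. Theorem~\ref{thm:strong} then gives uniqueness.
\begin{enumerate}[leftmargin=*]
\item \emph{An upper bound.} We claim that in every equilibrium, for every barrier $U$,
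\begin{equation}\label{eq:upper}
\oV(t)\le\lambda\,U(T-t,\cX(t)),\qquad 0\le t\le T.
\end{equation}
In a price-taking equilibrium, $L(t)\oV(t)=\lambda\,\E[L(T)X(T)\mid\cF_t]$, and \eqref{eq:upper} follows because $LU$ is a supermartingale.

In a Nash equilibrium we let investor $\ell$ copy her peers, a device also used in \cite{bg}. Start from any state at time $t$. Let $P$ be the wealth of the portfolio $x\circ D\log U$ with initial value $U$. By \eqref{eq:ito}, $P/U$ is nondecreasing whatever the trading volume, so $P(T)\ge X(T)$. Let her hold the self-financing combination
\[
V^\ell=\frac{e^{c_\ell}}{N-(1-\delta)e^{c_\ell}}\Big(N\delta P+(1-\delta)\sum_{k\ne\ell}V^k\Big),
\]
whose denominator is positive since $q<1$. This gives a closed system for $(\cX,P,(V^k)_{k\neq\ell})$, which has a solution as in Remark~\ref{rem:plays}. In that play $V^\ell=e^{c_\ell}(\delta P+(1-\delta)\oV)$, so she succeeds. By \eqref{eq:nash}, her equilibrium wealth is at most the initial value of this combination. Equivalently, $V^\ell(t)\le e^{c_\ell}(\delta U+(1-\delta)\oV(t))$ in equilibrium. Averaging over $\ell$ gives \eqref{eq:upper}, for all $t$ at once by continuity.

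\item \emph{Case (a).} Take $f$ from \eqref{eq:test} with $b=1$, $\eps$ small, and $K$ such that \eqref{eq:sub} holds everywhere. In the minimal play, stop when $f$ first reaches $0$. The coefficients are bounded until then, so the stopped process $Lf$ is a submartingale. Therefore $f(T,x)\le\E[L(T)X(T)]\le w(T,x)$. Letting $\eps\to0$ shows that $w=|x|_1$ and that $Lw$ is a martingale. Now \eqref{eq:upper} with $U=|x|_1$ gives $\oV(0)\le\lambda w(T,x)$, and \eqref{eq:u} gives $u^\ell\equiv e^{c_\ell}$.

\item \emph{Case (b).} Lemma~\ref{lem:power} gives the martingale property and, with \eqref{eq:u}, the inequality $u^\ell<e^{c_\ell}$. Fix $\eps\in(0,1)$, put $\Lambda=C_0\eps^{-1/\gamma}$, and take $K$ from Lemma~\ref{lem:power}(iii). For $h>0$ with $Khe^{KT}\le\eps$, let
\[
v(\tau,x)=w\big((1-\eps)\tau-\eps,\,x\big)+he^{K\tau}|x|_1,\qquad M=\lambda v-\oV .
\]
Since $\oV\le\lambda X$, we have $M\ge-\lambda X$, and $M>0$ whenever $\tau\le\eps$. When $M<0$, it follows from \eqref{eq:upper} and Lemma~\ref{lem:power}(i) that $v<\Lambda\underline x$. This has two consequences.

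First, all market weights exceed $h/\Lambda$. On this cone, by homogeneity, $\beta$, $\sigma$, $\sigma^{-1}$ and $x_ix_jD_{ij}v/|x|_1$ are bounded, and $\alpha$ is Lipschitz in $y$ with constant $C/|x|_1$.

Second, Lemma~\ref{lem:power}(iii) applies to $w$ at the shifted time. Since $\partial_\tau w\le0$, we get, with $w$ evaluated at that time,
\[
\cA^{\lambda x\circ Dv}v\le\partial_\tau w+\eps|\partial_\tau w|+Khe^{K\tau}|x|_1=\partial_\tau v .
\]

So while $M<0$, its coefficients satisfy $\eta=\lambda\,x\circ Dv-\cY$ and $r\le\lambda(\cA^{\cY}-\cA^{\lambda x\circ Dv})v\le C|\eta|$. Lemma~\ref{lem:comp}(i) gives $\oV(0)\le\lambda v(T,x)$. Let $h\to0$ and then $\eps\to0$.\qedhere
\end{enumerate}
\end{proof}

Without Assumption~\ref{a:uniq}, there can be an arbitrage that the investors can exploit together but that none of them can exploit alone. So coalitions cannot be dropped from Theorem~\ref{thm:strong}.

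\begin{prop}\label{prop:two}
Let $N\ge2$ and $q<1$. There is a market with two stocks satisfying Assumption~\ref{a:main} in which $w<|x|_1$ for all $\tau>0$, and in which, for all $T$ and $x$, it is a second Nash equilibrium for everyone to hold the market portfolio with $V^\ell=\kappa e^{c_\ell}X$.
\end{prop}

\begin{proof}
Let $F=\operatorname{erf}$, so that $F''(\xi)=-2\xi F'(\xi)$; primes on $F$ denote derivatives. Let $\mathcal C\subset\R^2$ be the closure of the arc $\{(F(\xi)-\xi F'(\xi),\,\xi F'(\xi)):\xi>0\}$. It is compact and meets the horizontal axis only at $(0,0)$ and $(1,0)$. Put $\mathsf d=1\wedge\operatorname{dist}(\cdot,\mathcal C)$ and
\[
\omega(x,y)=\Big(\frac{y_1}{\lambda x_1},\,\frac{y_2-\lambda x_2}{\lambda x_1}\Big),\qquad \sigma(x,y)=\Big(\frac{x_2}{x_1}+\mathsf d(\omega(x,y))\Big)^{-1}I .
\]
With $\beta$ as in \eqref{eq:drift}, Assumption~\ref{a:main} holds.

Let $\widehat w=x_2+x_1F(\xi)$ with $\xi=x_2/(2x_1\sqrt\tau)$; this adapts the familiar formula for the mean of the inverse Bessel process. Then $\omega(x,\lambda\,x\circ D\widehat w)=(F-\xi F',\xi F')\in\mathcal C$, so the corresponding volatility is $(x_1/x_2)I$. Also $x_1^2D_{11}\widehat w=x_2^2D_{22}\widehat w=x_1\xi^2F''$ and $\partial_\tau\widehat w=-x_1\xi F'/(2\tau)$. Hence $\widehat w$ solves \eqref{eq:pde}, and $w\le\widehat w<|x|_1$ for $\tau>0$.

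If everyone holds the market with $V^\ell=\kappa e^{c_\ell}X$, then everyone succeeds. Suppose that investor $\ell$ alone deviates at time $t_0$ and succeeds with less capital. Then $\oV(t_0)<\lambda bX(t_0)$ for some $b<1$. The derivation of \eqref{eq:terminal}, with $Z=X$, gives $\oV(T)\ge\lambda X(T)$. The holdings of the others ensure that $\oV\ge\lambda b_0X$ at all times, where $b_0=1-e^{c_\ell}/(N\overline{e^c})>0$.

Let $d_0>0$ be the minimum of $\mathsf d$ on $[b_0,b]\times\{0\}$. Take $f$ from \eqref{eq:test} with $\eps\le d_0/4$, and put $M=\oV-\lambda f$. While $M<0$, the process $\cX$ stays in a compact set and $f/|x|_1\in[b_0,b]$. Writing $a=x_2/x_1$, we have
\[
\big|\omega(x,\lambda\,x\circ Df)-(f/|x|_1,\,0)\big|\le a+\eps(1+a).
\]
Treating $a\le1$ and $a>1$ separately, we get $a+\mathsf d(\omega(x,\lambda\,x\circ Df))\ge d_0/2$. By \eqref{eq:sub}, a choice of $K$ independent of $\eps$ gives $\partial_\tau f\le\cA^{\lambda x\circ Df}f$ at these points. The coefficients of $M$ therefore satisfy $\eta=\cY-\lambda\,x\circ Df$ and $r\le\lambda(\cA^{\lambda x\circ Df}-\cA^{\cY})f\le C|\eta|$. Lemma~\ref{lem:comp}(i) yields $M(t_0)\ge0$. Letting $\eps\to0$ gives $\oV(t_0)\ge\lambda bX(t_0)$, a contradiction.
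\end{proof}

\section{Discussion and future work}\label{sec:future}

Under Assumption~\ref{a:main}, the least total capital with which all investors can succeed is $N\lambda w(T,x)$, and this cooperative optimum is sustained without binding agreements. The optimal function $w$ depends on the preferences only through the number $\lambda$, and it does not depend on the drift. Proposition~\ref{prop:two} shows that investors may still fail to coordinate on it.

Several questions remain open. Assumption~\ref{a:main} excludes coefficients that are unbounded in the holdings, such as the factor $1/\cY_i$ in \cite[Example 4.1]{iy}, unless they are truncated. If $Lw$ is a strict local martingale, Theorem~\ref{thm:strong} does not determine how the average wealth is divided before time $T$. We do not know whether the last condition in Assumption~\ref{a:uniq}(b) can be removed. Finally, optimality is proved at the states that the equilibrium visits, and the proof uses the dependence of the rule on own wealth. We do not know whether the rule $x\circ D\log w$, followed regardless of wealth, is also an equilibrium.

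\appendix

\section{The quasilinear Cauchy problem}\label{app:pde}

Let $\cO\subset\R^n$ be a bounded smooth domain and $Q=(\tau_1,\tau_2]\times\cO$. Consider
\begin{equation}\label{eq:gen}
\partial_\tau u=\operatorname{tr}\big(A(z,Du)D^2u\big).
\end{equation}
We assume that $A$ is symmetric and that, for some $\Lambda\ge1$, all $p,\tilde p$, and all $z,\tilde z$ in a neighborhood of $\overline\cO$,
\begin{equation}\label{eq:struct}
\Lambda^{-1}I\le A\le\Lambda I,\qquad |A(z,p)-A(\tilde z,\tilde p)|\le\Lambda\big(|p-\tilde p|+(1+|p|)|z-\tilde z|\big).
\end{equation}
Besides the linear maximum principles and Schauder estimates, we use three classical results.
\begin{enumerate}[label=(F\arabic*)]
\item Bounded solutions of a linear uniformly parabolic equation $\partial_\tau u=\operatorname{tr}(a(\tau,z)D^2u)$ satisfy interior H\"older estimates, and nonnegative solutions satisfy Harnack's inequality. The constants depend on $a$ only through its ellipticity bounds \cite{ks}.
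\item For smooth $A$, the gradient of a solution of \eqref{eq:gen} satisfies an interior H\"older estimate in terms of $\sup|Du|$, the ellipticity bounds, and the first derivatives of $A$ on $\{|p|\le\sup|Du|\}$ \cite[Chapter VI, \S1]{lsu}.
\item If $A$ is smooth, uniformly elliptic and equal to $I$ for large $|p|$, the Dirichlet problem for \eqref{eq:gen} has a classical solution for all smooth data that satisfy the equation on $\{\tau_1\}\times\partial\cO$ \cite[Chapter VI, \S4]{lsu}.
\end{enumerate}

\begin{lemma}\label{lem:dirichlet}
Under \eqref{eq:struct}, sub- and supersolutions of \eqref{eq:gen} in $C(\overline Q)\cap C^{1,2}(Q)$ satisfy the comparison principle. For each continuous $g$ on the parabolic boundary, there is exactly one solution in this class with data $g$. On a compact set $Q_0\subset Q$ it is bounded in $C^{1+\nu/2,2+\nu}$. The exponent $\nu>0$ and the bound depend only on $n$, $\Lambda$, $\sup|g|$, $Q_0$ and $Q$.
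\end{lemma}

\begin{proof}
\begin{enumerate}[leftmargin=*]
\item \emph{Comparison.} Let $u$ be a subsolution and $v$ a supersolution. At a maximum point of $u-v-\eps(\tau-\tau_1)$ in $Q$, we would have $Du=Dv$, $D^2u\le D^2v$ and $\partial_\tau u>\partial_\tau v$, which is impossible. So the maximum is attained on the parabolic boundary.

\item \emph{Interior gradient bound.} We follow the doubling method of Ishii and Lions \cite{il}. Let $u$ be a solution, and let $[\tau_0-\rho^2,\tau_0]\times\overline B_\rho(z_0)\subset Q$ with $\rho\le\frac12$. By (F1), $|u(\tau,z)-u(\tau,\tilde z)|\le C|z-\tilde z|^\theta$ on this cylinder, for some $\theta\in(0,1)$. Put $\varphi(s)=s-\frac12s^{1+\theta/2}$, $B=2\rho^{-2}\sup|u|$, and
\[
\Phi(\tau,z,\tilde z)=u(\tau,z)-u(\tau,\tilde z)-K\varphi(|z-\tilde z|)-B\big(|z-z_0|^2+|\tilde z-z_0|^2+\tau_0-\tau\big).
\]
Suppose that $\Phi$ has a positive maximum. At a maximum point, $z$ and $\tilde z$ are interior, $\tau>\tau_0-\rho^2$, and $s=|z-\tilde z|\in(0,1]$. The H\"older bound gives
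\[
Ks\le Cs^\theta,\qquad |z-z_0|+|\tilde z-z_0|\le Cs^{\theta/2}.
\]
With $e=(z-\tilde z)/s$, the gradients of $u$ at the two points are $p=K\dot\varphi(s)e+2B(z-z_0)$ and $\tilde p=K\dot\varphi(s)e-2B(\tilde z-z_0)$, where dots denote derivatives. So $|p-\tilde p|\le Cs^{\theta/2}$ and $(1+|p|)s\le Cs^\theta$. Write
\[
A(z,p)=\frac{ee'}{2\Lambda}+\Sigma^2,\qquad A(\tilde z,\tilde p)=\frac{ee'}{2\Lambda}+\tilde\Sigma^2,
\]
with symmetric $\Sigma,\tilde\Sigma\ge(2\Lambda)^{-1/2}I$. By \eqref{eq:struct}, $|\Sigma-\tilde\Sigma|\le Cs^{\theta/2}$.

The second order condition at the maximum says that, for all $\xi,\tilde\xi\in\R^n$,
\[
\xi'D^2u(\tau,z)\xi-\tilde\xi'D^2u(\tau,\tilde z)\tilde\xi\le K(\xi-\tilde\xi)'\Big(\ddot\varphi\,ee'+\frac{\dot\varphi}{s}(I-ee')\Big)(\xi-\tilde\xi)+2B\big(|\xi|^2+|\tilde\xi|^2\big).
\]
Sum this over the pairs of corresponding columns of $\Sigma$ and $\tilde\Sigma$ and the pair $(e,-e)/\sqrt{2\Lambda}$. Using $\partial_\tau\Phi\ge0$ and \eqref{eq:gen}, we obtain, for some $c>0$,
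\[
-B\le K\big(Cs^{\theta-1}-c\,s^{\theta/2-1}\big)+C .
\]
Since $s^{1-\theta}\le C/K$, this fails for large $K$. For such $K$ we have $\Phi\le0$, and hence $|Du(\tau_0,z_0)|\le K$.

\item \emph{Existence and estimates.} Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$. Mollify $\chi(p/j)A+(1-\chi(p/j))I$ to obtain smooth $A^j\to A$ that satisfy \eqref{eq:struct} with a constant independent of $j$. Choose smooth $g^j\to g$ uniformly. The compatibility condition in (F3) can be met by altering $\partial_\tau g^j$ at $\tau_1$, with an arbitrarily small change of $g^j$.

The solutions $u^j$ given by (F3) are bounded by $\sup|g^j|$. Step 2, (F2) and the Schauder estimates give the stated interior bound, uniformly in $j$. The usual barriers for linear equations depend only on $\cO$ and the ellipticity, so the $u^j$ are equicontinuous at the parabolic boundary. A subsequence converges to a solution with data $g$, which is unique by Step 1.\qedhere
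\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Equation \eqref{eq:pde} is \eqref{eq:gen} with $A_{ij}(x,p)=\frac12x_ix_j\alpha_{ij}(x,\lambda\,x\circ p)$. By Assumption~\ref{a:main}(a), condition \eqref{eq:struct} holds on each $\cO_m$. Take a continuous $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $w_m$ solve \eqref{eq:pde} on $(-2,\infty)\times\cO_m$ with data $\chi(2^m\tau)|x|_1$.

By comparison, $0\le w_m\le|x|_1$, and $w_m=|x|_1$ for $\tau\le-2^{1-m}$. On $\partial\cO_m$ we have $w_{m+1}=|x|_1$ for $\tau\le-2^{-m}$, and $w_m=0$ for $\tau\ge-2^{-m}$. Hence $w_m\le w_{m+1}$. For $\tau\ge0$, extend $w_m$ by zero outside $\cO_m$.

Lemma~\ref{lem:dirichlet}, applied on $\cO_{m_0}$, gives interior bounds that are uniform in $m\ge m_0$. So $w_m$ converges in $C^{1,2}_{\rm loc}$ to a solution $w$, and (iii) holds. The limit equals $|x|_1$ for $-2<\tau\le0$, and we extend it by $|x|_1$ to earlier times. It is positive by the strong maximum principle.

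If $v$ is as in (ii), comparison on $(0,\infty)\times\cO_m$ gives $w_m\le v$, so $w\le v$. In the same way, $w_m(\cdot+s,\cdot)\le w$ on $(0,\infty)\times\cO_m$ for $s>0$. This gives $\partial_\tau w\le0$ and completes (i).
\end{proof}

\section{Markets with power-law volatility}\label{app:power}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
(i) Let $G\ge gI$ with $g>0$. Let $F$ be the distribution function on $(0,\infty)$ whose density is proportional to $\exp(-2\xi^\gamma/(g\gamma^2))$. It is concave, and $\frac g2\xi^{2-\gamma}F''=-\xi F'/\gamma$. Put
\[
a=|x|_1-x_i,\qquad \xi=\tau^{-1/\gamma}x_i/a,\qquad U_i=x_i+aF(\xi).
\]
The rapid decay of $F'$ makes $U_i$ of class $C^{1,2}$ up to $\tau=0$, where it equals $|x|_1$. Let $e$ be the vector with $e_i=1$ and $e_j=-x_j/a$ for $j\ne i$. Then $e'\alpha e\ge g\mu_i^{-\gamma}\ge g\xi^{-\gamma}/\tau$, so
\[
\cA^yU_i=\tfrac12a\,\xi^2F''(\xi)\,e'\alpha e\le-\frac{a\,\xi F'(\xi)}{\gamma\tau}=\partial_\tau U_i .
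\]
By concavity, $U_i\le(1+F'(0)\tau^{-1/\gamma})x_i$.

\smallskip
(ii) For $s>0$, the function $s^{-1}w(\tau,sx)$ solves the same Cauchy problem as $w$, so it dominates $w$. Using both $s$ and $1/s$ gives homogeneity. The function $|x|_1-w\ge0$ solves a linear, locally uniformly parabolic equation. If it vanished at a point with $\tau>0$, it would vanish for all $x$ at that time, by the strong maximum principle. This contradicts $w\le U_i$.

\smallskip
(iii) Suppose first that $G(\mu,\vartheta+\lambda h\mathbf 1)$ is a scalar multiple of $G(\mu,\vartheta)$. Since $G$ is Lipschitz and uniformly positive definite, the scalar differs from $1$ by at most $Ch$. The left side of the claimed inequality is then at most $Ch|\partial_\tau w|$. If $n=2$, homogeneity makes $(x_ix_jD_{ij}w)$ a multiple of $ee'$ with $e=(1,-1)'$. The same argument then applies to the scalar $e'\alpha e$.

Now let $\gamma\le1$. By homogeneity it suffices to consider a point $(\tau,x^0)$ with $|x^0|_1=1$. Put $\rho=\min_jx_j^0$ and $d_j=\frac12x_j^0(\rho/x_j^0)^{\gamma/2}$, and define
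\[
\tilde w(s,z)=\rho^{-1}w(\tau+\rho^\gamma s,\,x),\qquad x=x^0+d\circ z,\qquad s\in\R,\ |z|<1 .
\]
Then $\tilde w$ solves \eqref{eq:gen} with
\[
A_{ij}(z,p)=2k_ik_j\,G_{ij}(\mu,\,\lambda\rho\,p/d),\qquad k_i=(x_i/x_i^0)^{1-\gamma/2}\,|x|_1^{\gamma/2}.
\]
Since $d_j\le x_j^0/2$ and $\rho/d_j\le2$, condition \eqref{eq:struct} holds with a constant independent of $(\tau,x^0)$. Harnack's inequality, the monotonicity of $w$ in time, and the hypothesis $w(\tau,x^0)\le\Lambda\rho$ give
\[
\sup_{[-1,0]\times B_{1/2}}\tilde w\le C\tilde w(1,0)\le C\tilde w(0,0)\le C\Lambda .
\]
Lemma~\ref{lem:dirichlet} now bounds $D^2\tilde w(0,0)$ independently of $(\tau,x^0)$. Scaling back, the left side of the claimed inequality is at most $Ch\rho^{1-\gamma}\le Ch$.

\smallskip
(iv) We work in the Brownian filtration. The process $B(t)=w-\E[L(T)X(T)\mid\cF_t]/L(t)$ is continuous, $0\le B\le w$, $B(T)=0$, and $LB$ is a local martingale. Let $b\le1$ be the least constant such that, almost surely, $B\le bX$ on $[0,T]$. Suppose that $b>0$.

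Fix $t<T$ and put $\nu=\underline\mu(t)^{-\gamma}$. On the event $E=\{B(t)>bX(t)/2\}$, part (i) gives $\nu(T-t)\le(2C_0/b)^\gamma$. If $E$ has positive probability, condition on it, and for $s\ge t$ put
\[
\zeta_i(s)=\Big(\frac{X_i(s)}{X_i(t)}-1\Big)\Big(\frac{\mu_i(t)}{\underline\mu(t)}\Big)^{\gamma/2},\qquad \cT=T\wedge\inf\{s\ge t:|\zeta(s)|=\tfrac12\}.
\]
Up to $\cT$, we have $X_i(s)/X_i(t)\in[\frac12,\frac32]$. So the market weights are bounded below by a constant, and $L(\cT)/L(t)$ is the density of a probability measure $\Q$. Under $\Q$, the stopped processes $\zeta$, $X/X(t)$ and $B/X(t)$ are bounded martingales.

Up to $\cT$, the covariance rate of $\zeta$ lies between $\nu I/C_1$ and $C_1\nu I$, where $C_1$ depends only on $G$ and $\gamma$. With $H=\frac14-|\zeta|^2$, the drift of $H^2$ is therefore at least $\nu\big(-2nC_1H+4(\frac14-H)/C_1\big)$. This is at least $-K\nu H^2$ for some $K=K(n,C_1)$. Hence $e^{K\nu(s-t)}H^2$, stopped at $\cT$, is a submartingale, and
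\[
\Q(\cT=T\mid\cF_t)\ge e^{-K\nu(T-t)}\ge p_0:=\exp\big(-K(2C_0/b)^\gamma\big).
\]
It follows that, on $E$,
\[
B(t)=\E^{\Q}[B(\cT)\mid\cF_t]\le b\,\E^{\Q}\big[X(\cT)\mathbf 1_{\{\cT<T\}}\mid\cF_t\big]\le b\,(1-p_0/2)X(t).
\]
The same bound holds off $E$ by the definition of $E$. Since $p_0$ does not depend on $t$, this contradicts the choice of $b$. So $B\equiv0$, and $Lw$ is a martingale.
\end{proof}

\end{document}
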